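# From Rate Lists to Responses: What Does Crossing the Trace Boundary Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a complete two-layer Ornstein–Uhlenbeck network with $r$ roots and $m\ge3$ leaves, covariance and the sum of the decay rates generically identify responses only when $r$ is at most about $p=\binom m2$. The full unordered list of rates is known to remove this restriction. What does that gain cost in data? We answer this as $r\to\infty$, for rates drawn independently and uniformly from fixed intervals. If $r/p\to\infty$, then for every two-layer graph and every coupling matrix of norm at most $1/2$, estimating one response per root with vanishing average error requires $(r!)^{(2-o(1))/p}$ snapshots. For Gaussian couplings of size $\epsilon\le1/(8\sqrt r)$ and $r\ge(1+\delta)p$, a single response at fixed small error costs $(r!)^{2/p}/(r\epsilon^4)$ snapshots, up to constant factors. The listed rates must also be resolved to order $(r!)^{-1/p}$, even when covariance is known exactly. For $\delta p\le r\le(1-\delta)p$, the same ensemble costs only $1/(r\epsilon^4)$ snapshots. The identification boundary thus reappears as a jump in the sampling exponent.

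## 1 Introduction

A snapshot assay shows how named variables fluctuate together at equilibrium. A relaxation assay can reveal the decay rates of the same system without showing which variable has which rate. Anonymous (2026), called *the source paper* below, asks when these two summaries determine the response of a target to a pulse at a source.

For complete two-layer Ornstein–Uhlenbeck (OU) networks with unknown diagonal diffusion, its answer has two parts. Let there be $r$ roots, $m\ge3$ leaves and $p=\binom m2$ leaf pairs. Given the sum of the rates, responses are generically identified exactly when $r\le p-m+1$ (its Theorem 1). This is the *trace boundary*. Given the whole unordered list, they are generically identified for every $r$ (its Theorem 19). The paper also proves snapshot costs of order $\epsilon^{-4}$ on stars and $m\epsilon^{-4}$ on an odd-cycle family, where $\epsilon$ is the coupling size. On those graphs the sum already suffices, so the cost of using the full list beyond the boundary is left open.

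One might expect that cost to be modest. Choosing among $r!$ assignments from $p$ noisy numbers is expensive, but a response depends on only one root rate, and constant accuracy is enough. Counting a constant number of bits per root gives a lower bound of only $e^{cr/p}$ snapshots, which is a constant when $r\asymp p$. We show that the factorial cost is incurred anyway.

There are three contributions, all for independent uniform rates as $r\to\infty$.

1. **A lower bound for every coupling matrix.** When $r/p\to\infty$, no two-layer graph and no fixed couplings of norm at most $1/2$ allow vanishing average response error from fewer than $(r!)^{(2-o(1))/p}$ snapshots. This exponent is optimal.
2. **The exact order for one response.** For weak Gaussian couplings and $r\ge(1+\delta)p$, we determine the required snapshot count and rate resolution up to constants. If also $r/p\to\infty$, then far below either requirement no estimator asymptotically improves on averaging the source rate over its prior.
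3. **A jump at the boundary.** In the same ensemble with $\epsilon=1/(8\sqrt r)$ and $r/p\to\alpha$, the cost is $r^{1+o(1)}$ for $0<\alpha<1$ and $r^{1+2\alpha+o(1)}$ for $\alpha>1$.

## 2 Related Work

**Identification from equilibrium.** Varando & Hansen (2020) introduced graphical continuous Lyapunov models. Dettling et al. (2023) and Garcez Vicente & Salehkaleybar (2026) give identification criteria for known diffusion. With unknown diffusion, higher cumulants (Recke & Hansen, 2026) or interventions (Salehkaleybar, 2026) can identify the drift up to scale. The closest finite-sample result is Theorem 4 of the source paper, which assigns a supplied list on a star with one root and three leaves. We use that paper's covariance and response formulas. We know of no earlier sampling bound beyond the trace boundary.

**Ordering a known list.** Amelunxen et al. (2014, Section 9) show that a convex relaxation for ordering a list from linear measurements needs almost as many measurements as entries. In shuffled regression with $n$ observations and $k$ Gaussian covariates, Pananjady et al. (2018) recover the permutation at signal-to-noise ratio $n^{Cn/(n-k)}$, which has the same shape as our threshold. Lufkin et al. (2024) find the sharp recovery exponents for $k=o(n)$. We borrow their use of cycle decompositions. Our lower bounds concern a weaker goal than permutation recovery, namely estimating entries to constant accuracy. Our measurements are also quadratic in couplings that must themselves be estimated.

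**Thresholds and proof tools.** Reeves et al. (2019) prove an all-or-nothing transition in sparse regression where entropy meets channel capacity. The same balance locates our threshold. Gong et al. (2026) prove such a transition for the coefficient in low-dimensional shuffled regression. Our digit-by-digit argument is in the spirit of bit-security reductions (Blum & Micali, 1984). The matrix integral in Appendix B adapts a recursion of Hua (1963), and grid decoding is standard in compressed sensing (Jalali et al., 2014).

## 3 Setting

The parameters are root rates $a\in[1,2]^r$, leaf rates $d\in[3,4]^m$, and a coupling matrix $X=(x_{ik})\in\mathbb R^{m\times r}$ with $\|X\|_{\rm op}\le1/2$. Zero entries of $X$ are missing edges. With independent Brownian motions $B_k,B_i'$,

$$
\begin{aligned}
\mathrm dR_k&=-a_kR_k\,\mathrm dt+\sqrt{2a_k}\,\mathrm dB_k,\\
\mathrm dL_i&=\Big(-d_iL_i+\sum_k(a_k+d_i)x_{ik}R_k\Big)\mathrm dt+\sqrt{q_i}\,\mathrm dB_i',
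\end{aligned}\tag{1}
$$

where $q_i=2d_i-2\sum_ka_kx_{ik}^2\ge5$. At equilibrium, $R\sim\mathcal N(0,I)$ and $L-XR\sim\mathcal N(0,\Delta)$ are independent, with

$$
\Delta_{ii}=1,\qquad \Delta_{ij}=\frac{2}{d_i+d_j}\sum_ka_kx_{ik}x_{jk}\quad(i\ne j).\tag{2}
$$

The unit variances fix the units of the variables. A unit pulse at root $k$ changes the mean of leaf $i$ at time one by

$$
g_{k\to i}=x_{ik}G(a_k,d_i),\qquad G(a,d)=(a+d)\int_0^1e^{-at-d(1-t)}\,\mathrm dt.\tag{3}
$$

Throughout, the root rates are independent and uniform on $[1,2]$, and $\{a\}$ denotes their unordered multiset. A *snapshot* is an independent draw from the equilibrium law.

**The Gaussian ensemble.** Here the leaf rates are independent and uniform on $[3,4]$, and $X=\epsilon U$ with known $0<\epsilon\le1/(8\sqrt r)$. The matrix $U$ is standard Gaussian, conditioned on $\|\epsilon U\|_{\rm op}\le1/2$. The three objects $a,d,U$ are independent and unknown.

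An estimator receives $N$ snapshots and the unordered list of all rates, rounded down to multiples of $\tau$, where $1/\tau$ is an integer. We allow $\tau=0$ for the exact list and $N=\infty$ for the exact covariance. For $g=g_{1\to1}$, define

$$
\mathsf R(N,\tau)=\inf_{\hat g}\frac{\mathbb E(\hat g-g)^2}{\epsilon^2},\qquad
\mathsf R_0=\frac{\mathbb E\operatorname{Var}(g\mid U,d)}{\epsilon^2}.\tag{4}
$$

Thus $\mathsf R_0$ is the risk of an oracle that knows the couplings and leaf rates but has only the prior for the source rate.

All limits take $r\to\infty$, and $m,\epsilon,N,\tau$ may vary with $r$. We fix $\delta\in(0,1)$. Positive constants $c,C$ depend at most on $\delta$.

## 4 Method

We first bound the cost for arbitrary couplings. We then determine its order in the Gaussian ensemble on each side of the boundary.

### 4.1 A Lower Bound for Every Coupling Matrix

**Theorem 1 (Factorial cost for arbitrary couplings).** *Let $r/p\to\infty$. Fix any $d$ and $X$ as in Section 3, and for each root $k$ a leaf $i(k)$ with $x_{i(k)k}\ne0$. Suppose that estimators given $X$, $d$, the exact list and $N$ snapshots satisfy*

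$$
\frac1r\sum_{k=1}^r\frac{\mathbb E(\hat g_k-g_{k\to i(k)})^2}{x_{i(k)k}^2}\longrightarrow0.\tag{5}
$$

*Then $N\ge(r!)^{(2-o(1))/p}$.*

Accurate responses reveal the leading binary digit of most root rates. Removing that digit and doubling the remainder gives a new instance of the same problem, because (2) is linear in $a$. Repeating this $\log_2r$ times extracts almost all the entropy of the assignment, while demanding only $r$ times more precision from the covariance. The proof is in Appendix A.

### 4.2 The Exact Order Beyond the Boundary

In the Gaussian ensemble, $\Delta_{ij}$ has size $\epsilon^2\sqrt r$ and sampling error $N^{-1/2}$. Rounding the rates adds a relative error of order $\tau$. Accordingly, put

$$
\mathsf{snr}=\min\{Nr\epsilon^4,\ \tau^{-2}\},\qquad \gamma_*=(r!)^{2/p}.\tag{6}
$$

**Theorem 2 (Snapshots and rate resolution).** *In the Gaussian ensemble, let $m\ge3$ and $r\ge(1+\delta)p$. There is $c>0$ such that:*

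*(a) If $\mathsf{snr}/\gamma_*\to\infty$, then $\mathsf R(N,\tau)\to0$.*

*(b) If $\mathsf{snr}\le c\gamma_*$, then $\liminf\mathsf R(N,\tau)\ge c$.*

*(c) If $\mathsf{snr}/\gamma_*\to0$ and $r/p\to\infty$, then $\mathsf R(N,\tau)\ge\mathsf R_0-o(1)$.*

*Parts (b) and (c) hold even if $U$ and the named leaf rates are supplied.*

For a fixed small error target, the required budgets are therefore

$$
N\asymp\frac{(r!)^{2/p}}{r\epsilon^4},\qquad \frac1\tau\asymp(r!)^{1/p},\tag{7}
$$

with constants depending only on $\delta$ and the target. Neither resource can replace the other.

The lower bounds compare the true assignment with a draw from the posterior. Below the threshold, events that are very rare for two independent assignments remain unlikely for this pair (Appendix C). The attaining estimator fits (2) by least squares over assignments (Appendix D).

That estimator also shows that Theorem 1 is sharp. With $\epsilon=1/(8\sqrt r)$ and $N=\lceil r^2\gamma_*\rceil$, it mislabels $o(r)$ roots in expectation. By averaging, some fixed $(X,d)$ satisfies (5) at this budget, which is $(r!)^{(2+o(1))/p}$ when $r/p\to\infty$.

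### 4.3 The Exact Order Below the Boundary

**Theorem 3 (Cost below the boundary).** *In the Gaussian ensemble, let $\delta p\le r\le(1-\delta)p$ and let $\tau$ be arbitrary. If $Nr\epsilon^4\to\infty$, then $\mathsf R(N,\tau)\to0$. If $Nr\epsilon^4$ is bounded, then $\liminf\mathsf R(N,\tau)>0$.*

Here the list does not affect the order of the cost. The attaining estimator ignores it, since the prior already fixes the time scale that the rate sum would supply. Appendix D.3 gives the proof.

## 5 Consequences for Measurement

Take the Gaussian ensemble with $\epsilon=1/(8\sqrt r)$. Let $N_\eta$ be the least $N$ with $\mathsf R(N,0)\le\eta$, for a fixed and sufficiently small $\eta$.

**How far does a polynomial budget move the boundary?** If $r/p\to\alpha$, Theorems 2 and 3 give

$$
\frac{\log N_\eta}{\log r}\longrightarrow
\begin{cases}1,&0<\alpha<1,\\ 1+2\alpha,&1<\alpha<\infty.\end{cases}\tag{8}
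$$

A budget $r^\beta$ with $1<\beta\le3$ therefore reaches every ratio $\alpha<1$ and no ratio $\alpha>1$. For $\beta>3$, the boundary moves to $\alpha=(\beta-1)/2$.

**What do three leaves cost?** For $m=3$, covariance and the list generically identify the entire drift, yet $N_\eta\asymp r\,(r!)^{2/3}$. Each listed rate must carry $\frac13\log_2r!+O(1)$ binary digits.

**What do temporal records save?** Proposition 17 of the source paper recovers $g$ from $\mathbb E[R_1(0)R_1(1)]$, $\mathbb E[R_1(0)L_1(0)]$ and $\mathbb E[R_1(0)L_1(1)]$. After the last two moments are divided by $\epsilon$, this inverse is continuous wherever $u_{11}\ne0$ and does not involve $r$ or $m$. Hence $K$ source–target time pairs give vanishing risk whenever $K\epsilon^2\to\infty$. With three leaves, order $r$ time pairs replace order $r\,(r!)^{2/3}$ snapshots. The separation on the source paper's stars is quadratic.

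## 6 Conclusion

The full rate list removes the trace boundary from the identification problem, but the boundary still governs estimation. For random rates and Gaussian couplings, crossing it by a fixed proportion multiplies the cost of one response by $(r!)^{2/p}$. Far beyond it, no choice of couplings improves that exponent on average over roots.

**Limitations.** The results are asymptotic and use uniform rates in separated root and leaf bands. The constant-factor laws require Gaussian couplings and leave the window $r/p\to1$ open. The upper bounds are average-case, as they must be: two roots with identical couplings can exchange rates without changing the data. The estimators use exhaustive search, and we make no claim about efficient computation.

## A Arbitrary couplings

Inequalities in the appendices are asserted for all sufficiently large $r$. For a symmetric matrix $T$, write $|T|^2=\sum_{i<j}T_{ij}^2$. The information inequalities we use can be found in Polyanskiy & Wu (2025).

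### A.1 Covariance, information and response bounds

Let $D=\operatorname{diag}(d)$. The root and root–leaf blocks of the Lyapunov equation give $\operatorname{Cov}(R)=I$ and $\operatorname{Cov}(L,R)=X$. The leaf block reduces to

$$
D\Delta+\Delta D=2X\operatorname{diag}(a)X^\top+\operatorname{diag}(q_i),
$$

which proves (2). The right side equals $2D+E$, where $E$ is the off-diagonal part of a positive semidefinite matrix of norm at most one. Thus $\|E\|_{\rm op}\le1$, and $\Delta-I=\int_0^\infty e^{-Dt}Ee^{-Dt}\,\mathrm dt$ has norm at most $1/6$.

For two models with the same $X$, the Gaussian divergence formula now bounds the divergence between their $N$-snapshot laws:

$$
D_{\rm KL}\le CN|\Delta-\Delta'|^2.\tag{9}
$$

Let $Y$ denote the snapshots and put $J(a)=(\lfloor\sqrt N\Delta_{ij}\rfloor)_{i<j}$. Mutual information is at most the largest divergence between two laws in the family. Hence

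$$
I\big(a;Y\mid X,d,\{a\},J(a)\big)\le Cp.\tag{10}
$$

Finally, for scalars $a\in[1,2]$ and $d\in[3,4]$, the weight $e^{-at-d(1-t)}$ increases with $t$. Therefore

$$
-\partial_aG=\int_0^1\big((a+d)t-1\big)e^{-at-d(1-t)}\,\mathrm dt\ge\Big(\frac{a+d}2-1\Big)e^{-4}\ge e^{-4}.\tag{11}
$$

### A.2 Proof of Theorem 1

Put $a^0=a$, and define coordinatewise

$$
b^j=\mathbf 1\{a^{j-1}\ge3/2\},\qquad a^j=2a^{j-1}-1-b^j.
$$

The $b^j$ are the successive binary digits of $a$. Each $a^j$ has the same law as $a$, and $\{a^j\}$ is a function of $\{a\}$.

**The first digit.** By (5) and (11), there is an estimator with $\mathbb E\|\hat a-a\|^2=o(r)$. Thresholding $\hat a_k$ at $3/2$ misclassifies $b_k^1$ with probability at most $2t+t^{-2}\mathbb E(\hat a_k-a_k)^2$, for every $t>0$. The average error probability thus tends to zero. Fano's inequality for each coordinate, with concavity of binary entropy, gives $H(b^1\mid\{a\},Y)=o(r)$. By (10) and $p=o(r)$,

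$$
H_1:=H\big(b^1\mid\{a\},J(a)\big)\le H(b^1\mid\{a\},Y)+Cp=o(r).\tag{12}
$$

**Later digits.** Let $n=\lfloor\log_2r\rfloor$ and $J^*=(\lfloor r\sqrt N\Delta_{ij}\rfloor)_{i<j}$. Since $|\Delta_{ij}|\le1/6$ off the diagonal, $H(J^*)\le p\log(Cr\sqrt N)$.

Fix $j<n$. The vector $a^j-2^ja$ is determined by $b^1,\dots,b^j$, and the off-diagonal entries of $\Delta$ are linear in $a$. These digits and $J^*$ therefore locate each off-diagonal entry of $\Delta(a^j)$ in an interval of length $2^j/(r\sqrt N)\le N^{-1/2}$. This leaves at most $2^p$ values for $J(a^j)$. Consequently

$$
H\big(b^{j+1}\mid\{a\},J^*,b^1,\dots,b^j\big)\le p\log2+H\big(b^{j+1}\mid\{a^j\},J(a^j)\big)=p\log2+H_1.
$$

**Counting.** Given $\{a\}$, the array $(b^1,\dots,b^n)$ is uniform among arrays with the same histogram of $n$-digit strings. There are $\binom{r+2^n-1}{r}\le4^r$ histograms. Combining this with the chain rule gives

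$$
(n-2)r\log2\le H(b^1,\dots,b^n\mid\{a\})\le p\log(Cr\sqrt N)+n(p\log2+H_1).
$$

By (12) and $p=o(r)$, this yields $\frac p2\log N\ge(1-o(1))r\log r$. ∎

## B How often two assignments nearly agree

From now on we work in the Gaussian ensemble, with $m=O(\sqrt r)$. A standard Gaussian $m\times r$ matrix has expected norm at most $\sqrt r+\sqrt m$ (Davidson & Szarek, 2001). By Markov's inequality, the event on which $U$ is conditioned has probability at least $1/2$. **Conditioning therefore at most doubles the expectation of a nonnegative variable.**

Identify symmetric $m\times m$ matrices with zero diagonal with $\mathbb R^p$. For $V\in\mathbb R^{m\times r}$ and $i\ne j$, define

$$
S_{ij}(a;V)=\sum_ka_kv_{ik}v_{jk},\qquad W_{ij}(a,d;V)=\frac{2S_{ij}(a;V)}{d_i+d_j}.\tag{13}
$$

Omitted arguments take their true values, so $\Delta=I+\epsilon^2W$. The doubling bound gives $\mathbb EW_{ij}^2\le Cr$, $\mathbb EW_{ij}^4\le Cr^2$ and $\mathbb P(|u_{11}|\le t)\le2t$.

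### B.1 A Fourier bound

Let $\gamma>0$ be a free parameter and put $\sigma^2=r/\gamma$. Let $Z$ be standard Gaussian in $\mathbb R^p$. Set $T_{ij}=2Z_{ij}/(\sigma(d_i+d_j))$, and define $T'$ from the same $Z$ using $d'$. For symmetric $M$, write $F(M)=\det(I+M^2)\ge1$.

**Lemma 4 (Near agreement of two fixed rate vectors).** *Fix $a,a'\in\mathbb R^r$, $d,d'\in[3,4]^m$ and a matrix $\zeta$. With $V=U+\zeta$,*

$$
\mathbb E_U\exp\Big(-\frac{|W(a,d;V)-W(a',d';V)|^2}{2\sigma^2}\Big)\le2\,\mathbb E_Z\prod_kF(a_kT-a_k'T')^{-1/4}.\tag{14}
$$

*Moreover, for $t>0$ and $\kappa\ge m$,*

$$
\mathbb E_ZF(tT)^{-\kappa}\le\Big(\frac{C\sigma^2}{\kappa t^2}\Big)^{p/2}.\tag{15}
$$

*Proof.* Remove the conditioning at the cost of a factor two, and use $e^{-|w|^2/2\sigma^2}=\mathbb E_Ze^{\mathrm i\langle Z,w\rangle/\sigma}$. The phase equals $\frac12\sum_kv_k^\top(a_kT-a_k'T')v_k$, where the columns $v_k$ are independent Gaussian vectors with identity covariance. For a scalar $v\sim\mathcal N(\nu,1)$,

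$$
|\mathbb Ee^{\mathrm i\lambda v^2/2}|=(1+\lambda^2)^{-1/4}e^{-\lambda^2\nu^2/(2+2\lambda^2)}\le(1+\lambda^2)^{-1/4}.
$$

Diagonalizing each quadratic form proves (14).

The density of $tT$ is at most $(2\sigma/t)^p$. Let $I_j(\kappa)$ be the integral of $F^{-\kappa}$ over symmetric $j\times j$ matrices with zero diagonal. It remains to show $I_m(\kappa)\le(C/\kappa)^{p/2}$.

Let $M$ have leading block $M_0$ and last column $(y,0)$. A Schur complement gives

$$
\det(I+\mathrm iM)=\det(I+\mathrm iM_0)\big(1+y^\top(I+\mathrm iM_0)^{-1}y\big).
$$

Bounding the modulus of the last factor below by its real part yields

$$
F(M)\ge F(M_0)\big(1+y^\top(I+M_0^2)^{-1}y\big)^2.
$$

Substitute $y=(I+M_0^2)^{1/2}z$ to obtain

$$
I_j(\kappa)\le I_{j-1}(\kappa-\tfrac12)\int_{\mathbb R^{j-1}}(1+\|z\|^2)^{-2\kappa}\,\mathrm dz.
$$

Starting from $j=m$ and $\kappa\ge m$, the argument of $I_j$ never falls below $\kappa/2$. The integral at step $j$ is thus at most $\pi^{(j-1)/2}\Gamma(\kappa-\frac{j-1}2)/\Gamma(\kappa)\le(C/\kappa)^{(j-1)/2}$. Multiplying over $j\le m$ proves (15). ∎

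### B.2 Averaging over the rates

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1/2]$. Define

$$
\Psi_\ell=\mathbb E_Z\prod_{k\le\ell}F(\xi_kT/2)^{-1/8},\qquad \psi=\mathbb E_{\xi_1}F(\xi_1T/2)^{-1/8}.
$$

Then $\Psi_\ell$ is nonincreasing in $\ell$ and in each $\xi_k$, and $\mathbb E\Psi_\ell=\mathbb E_Z\psi^\ell$. For a permutation $\pi$ of the roots, let $\ell(\pi)$ be $r$ minus its number of cycles. Inserting the elements into cycles one at a time gives

$$
\sum_\pi x^{\ell(\pi)}=\prod_{j=1}^{r-1}(1+jx).\tag{16}
$$

**Lemma 5 (Reduction to cycle counts).** *Fix $\pi,d,d'$, and let $a$ have its uniform prior.*

*(i) The variable $\mathbb E_Z\prod_kF((a_k-a_{\pi(k)})T)^{-1/4}$ is stochastically dominated by $\Psi_{\ell(\pi)}$.*

*(ii) For any measurable function $\chi$, we have $\mathbb E_{a,Z}\prod_kF(a_kT-\chi(a_{\pi(k)})T')^{-1/4}\le\mathbb E\Psi_{\ell(\pi)}$.*

*Proof.* In each cycle choose a starting index $k_0$, and reveal the rates in the order $k_0,\pi^{-1}(k_0),\pi^{-2}(k_0),\dots$. Call the other $\ell(\pi)$ indices *fresh*. At a fresh index, $a_{\pi(k)}$ is already known and $a_k$ is independent of the past. Discard the factors at starting indices, each of which is at most one.

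For any $b$ determined by the past, $\mathbb P(|a_k-b|\le t\mid\text{past})\le2t$. The fresh absolute differences can therefore be coupled to dominate $\xi_1,\dots,\xi_{\ell(\pi)}$. Since $F(hT)^{-1/4}\le F(hT/2)^{-1/8}$, this proves (i).

For (ii), note that $(M-M')^2/4\preceq M^2+M'^2$ for symmetric $M,M'$. Also $\det(I+A+A')\le\det(I+A)\det(I+A')$ for $A,A'\succeq0$. Hence $F(M)F(M')\ge F((M-M')/2)$.

Fix $Z$ and the past at a fresh index. Put $M=\chi(a_{\pi(k)})T'$, and let $b$ minimize $F(bT-M)$ over $[1,2]$. Then

$$
F(a_kT-M)^2\ge F(a_kT-M)F(bT-M)\ge F((a_k-b)T/2).
$$

Each fresh factor thus has conditional mean at most $\psi$. Successive conditioning proves (ii). ∎

**Lemma 6 (Large and small rearrangements).** *Let $r\ge(1+\delta)p$, $\ell_0=\lceil p+(r-p)/4\rceil$ and $s=1+\delta/16$. Uniformly in $d$ and $\gamma>0$,*

$$
(\mathbb E\Psi_\ell^s)^{1/s}\le(C/\gamma)^{p/2}\qquad(\ell\ge\ell_0).\tag{17}
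$$

*If also $\gamma\ge\gamma_*/\log r$, then for every $j\ge0$,*

$$
\sum_{\pi:\,j\le\ell(\pi)<\ell_0}\mathbb E\Psi_{\ell(\pi)}\le e^p\,r^{-\delta j/10}.\tag{18}
$$

*Proof.* Put $k=\lceil(r-p)/8\rceil\ge\delta r/16$, so that $k/8\ge m$. Let $t$ be the $k$th largest of $\xi_1,\dots,\xi_{\ell_0}$. By (15),

$$
\Psi_{\ell_0}\le\mathbb E_ZF(tT/2)^{-k/8}\le\big(C/(\gamma t^2)\big)^{p/2}.
$$

The number $n=\ell_0-k+1$ satisfies $n\ge\ell_0/2$ and $n\ge(1+\delta/8)p$. If $t\le v$, then at least $n$ of the $\xi_i$ are at most $v$. Hence $\mathbb P(t\le v)\le2^{\ell_0}(2v)^n\le(8v)^n$, and

$$
\mathbb Et^{-sp}\le8^{sp}\frac{n}{n-sp}\le C^p.
$$

This proves (17).

For $\ell<\ell_0$, Jensen's inequality gives

$$
\mathbb E\Psi_\ell\le(\mathbb E_Z\psi^{\ell_0})^{\ell/\ell_0}\le\rho^\ell,\qquad
\rho=(C/\gamma)^{p/(2\ell_0)}\le\sqrt{C\log r}\,(e/r)^{r/\ell_0}.
$$

We always have $\ell_0\le(1-\delta/4)r$, so $\rho\le r^{-1-\delta/5}$. If $r\ge10p$, then $\ell_0\le r/3$, so $\rho\le r^{-5/2}$. Using the first bound when $r<10p$ and the second otherwise, we get $r^{2+\delta/10}\rho\le p$. By (16), the sum in (18) is at most

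$$
r^{-\delta j/10}\sum_\pi(r^{\delta/10}\rho)^{\ell(\pi)}\le r^{-\delta j/10}\exp(r^{2+\delta/10}\rho)\le e^pr^{-\delta j/10}.\qquad∎
$$

## C Lower bounds in the Gaussian ensemble

Assume $r\ge(1+\delta)p$. Fix $\Lambda\ge1$, and set $\gamma=e^{-2\Lambda}\gamma_*$ and $\sigma^2=r/\gamma$. Note that $\gamma\to\infty$. Constants $C$ do not depend on $\Lambda$. Write $s'=s/(s-1)$.

### C.1 Comparing the truth with a posterior draw

Let $\tilde a$ be uniform on $[1,2]^r$ and independent of $(U,d)$, and put $\mathcal Z=(U,d,\{\tilde a\})$. Suppose an observation $Y$ and a statistic $\widetilde W(\mathcal Z,Y)$ satisfy

$$
I(\tilde a;Y\mid\mathcal Z)\le\tfrac p2\log(C\gamma),\qquad \mathbb E|\widetilde W-W(\tilde a)|^2\le Cp\sigma^2.\tag{19}
$$

Draw $a'$ independently from the posterior of $\tilde a$ given $(\mathcal Z,Y)$, and let $P$ be the law of $(U,d,\tilde a,a')$. Let $P_\perp$ be the law in which instead $a'_k=\tilde a_{\pi(k)}$, for an independent uniform permutation $\pi$.

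**Proposition 7 (Transfer of rare events).** *Assume (19). If an event $\mathcal A$ depends only on $(d,\tilde a,a')$ and $P_\perp(\mathcal A)\le e^{-s'\Lambda p}$, then $P(\mathcal A)\le C/\Lambda$.*

*Proof.* Data processing gives $D_{\rm KL}(P\|P_\perp)=I(\tilde a;a'\mid\mathcal Z)\le\frac p2\log(C\gamma)$. Put

$$
f=-\frac{|W(\tilde a)-W(a')|^2}{2\sigma^2}+\Lambda p\,\mathbf 1_{\mathcal A}.
$$

The triples $(\tilde a,\mathcal Z,Y)$ and $(a',\mathcal Z,Y)$ have the same law. By (19), $\mathbb E_Pf\ge-Cp+\Lambda pP(\mathcal A)$.

Under $P_\perp$, integrate out $U$ with (14) and apply Lemma 5(i). For $\ell(\pi)<\ell_0$, use (18) with $j=0$. For the remaining permutations, use (17) and Hölder's inequality. This gives

$$
\mathbb E_{P_\perp}e^f\le\frac{2e^{\Lambda p}e^p}{r!}+2(C/\gamma)^{p/2}\big(1+e^{\Lambda p}P_\perp(\mathcal A)^{1/s'}\big).
$$

Since $e^{\Lambda p}/r!=\gamma^{-p/2}$, the right side is at most $(C/\gamma)^{p/2}$ after enlarging $C$. The Donsker–Varadhan inequality states that $\mathbb E_Pf\le D_{\rm KL}(P\|P_\perp)+\log\mathbb E_{P_\perp}e^f$. The two terms in $\log\gamma$ cancel, leaving $\Lambda pP(\mathcal A)\le Cp$. ∎

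### C.2 Two enlarged experiments

Suppose $\mathsf{snr}\le\gamma$. We construct $(\mathcal Z,Y)$ satisfying (19) from which the actual data can be simulated, with $\|\tilde a-a\|_\infty\le\gamma^{-1/2}$.

**Too few snapshots: $Nr\epsilon^4\le\gamma$.** Increase $N$ until $\gamma\le Nr\epsilon^4\le2\gamma$. Take $\tilde a=a$, and let $Y$ be the snapshots. The off-diagonal sample second moments of $L-\epsilon UR$, divided by $\epsilon^2$, give $\widetilde W$ with mean squared error at most $Cp/(N\epsilon^4)\le Cp\sigma^2$.

Each coordinate of $J(a)$ has second moment at most $C\gamma$. An integer variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$, so $H(J(a))\le\frac p2\log(C\gamma)$. Adding (10) proves (19).

**Too coarse a list: $\tau^{-2}\le\gamma$.** Divide $\tau$ by an integer so that $\gamma\le\tau^{-2}\le4\gamma$. This only refines the list. Write $a=b+\tau y$, where $b$ is the rounded vector and $y$ is uniform on $[0,1]^r$ and independent of $b$. With an independent copy $y'$ of $y$, set

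$$
\tilde a=b+\tau y',\qquad Y=\widetilde W=W(a).
$$

Then $(\mathcal Z,Y)$ determines the rounded list and the exact covariance. Also $\mathbb E|W(a)-W(\tilde a)|^2\le C\tau^2rp\le Cp\sigma^2$. Writing $\mathsf h$ for differential entropy, the Gaussian maximum-entropy bound gives

$$
I(\tilde a;Y\mid\mathcal Z)\le\tfrac p2\log(Cr)-p\log\tau-\mathsf h\big(W(y)\mid U,d\big).
$$

To bound the last term, let $\phi$ be the characteristic function of $W(y)$ given $(U,d)$. The independent differences $|y_k-y_k'|$ stochastically dominate the $\xi_k$. For any $t>0$, apply (14) and (17) with $t$ in place of $\sigma$:

$$
\frac{t^p}{(2\pi)^{p/2}}\,\mathbb E\int|\phi(z)|^2e^{-t^2|z|^2/2}\,\mathrm dz
=\mathbb Ee^{-|W(y)-W(y')|^2/2t^2}\le2(Ct^2/r)^{p/2}.
$$

Divide by $t^p$ and let $t\downarrow0$. By monotone convergence and Plancherel's theorem, $W(y)$ has a conditional density $w$ with $\mathbb E\int w^2\le(C/r)^{p/2}$. Jensen's inequality gives

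$$
\mathsf h(W(y)\mid U,d)\ge-\log\mathbb E\int w^2\ge\tfrac p2\log(r/C),
$$

which proves (19).

### C.3 Proof of Theorem 2(b) and (c)

Use the relevant experiment from Appendix C.2. Replacing $a_1$ by $\tilde a_1$ changes $g/\epsilon$ by $o(1)$ in $L^2$. Put $\varphi(t)=G(t,d_1)-\int_1^2G(v,d_1)\,\mathrm dv$ and $\bar\varphi=\mathbb E[\varphi(\tilde a_1)\mid\mathcal Z,Y]$. Two expressions for the posterior variance give

$$
\mathsf R(N,\tau)+o(1)\ge\tfrac12\mathbb E\big[u_{11}^2(\varphi(\tilde a_1)-\varphi(a_1'))^2\big]=\mathsf R_0-\mathbb E[u_{11}^2\bar\varphi^2].\tag{20}
$$

Both experiments are invariant under relabeling the roots. The pairs $(\tilde a_k,a_k')$ are therefore exchangeable given $d$.

**Part (b).** Fix $\Lambda$ so large that the bound in Proposition 7 is at most $1/2$. Put $\eta=e^{-s'\Lambda}/6$ and $\mathcal A=\{\|\tilde a-a'\|^2\le\eta^2r\}$. At a fresh index, $\exp(-(\tilde a_k-\tilde a_{\pi(k)})^2/\eta^2)$ has conditional mean at most $2\eta$. Markov's inequality and (16) yield

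$$
P_\perp(\mathcal A)\le e^r\prod_{j=1}^{r-1}\frac{1+2\eta j}{1+j}\le(6\eta)^r\le e^{-s'\Lambda p},
$$

because the factors tend to $2\eta$. Thus $P(\mathcal A)\le1/2$, and exchangeability gives $\mathbb E(\tilde a_1-a_1')^2\ge\eta^2/2$.

It follows that $|\tilde a_1-a_1'|\ge\eta/2$ with probability at least $\eta^2/4$. The event $|u_{11}|<\eta^2/16$ has probability at most $\eta^2/8$. By (11), the middle term of (20) is bounded below by a positive constant depending only on $\delta$. Take $c$ to be the smaller of this constant and $e^{-2\Lambda}$.

**Part (c).** Fix any $\Lambda$. Eventually $\mathsf{snr}\le\gamma$. Put

$$
O=\frac1r\sum_k\varphi(\tilde a_k)\varphi(a_k'),\qquad \mathcal A=\{O>1/\Lambda\}.
$$

Under $P_\perp$ and given $(\pi,d)$, the mean of $O$ is at most $C/r$ times the number of fixed points of $\pi$. Changing one rate changes $O$ by at most $C/r$. A uniform permutation has at least $j$ fixed points with probability at most $1/j!$. The bounded-differences inequality therefore gives $P_\perp(\mathcal A)\le2e^{-c_\Lambda r}$ for some $c_\Lambda>0$.

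Since $r/p\to\infty$, Proposition 7 applies, and $\mathbb E\bar\varphi^2=\mathbb E_PO\le C/\Lambda$. By Cauchy–Schwarz and boundedness of $\bar\varphi$, the last expression in (20) is at least $\mathsf R_0-C/\sqrt\Lambda$. Let $r\to\infty$ and then $\Lambda\to\infty$. ∎

## D Attaining estimators

### D.1 Estimating couplings and leaf rates

Assume $Nr\epsilon^4\to\infty$, which implies $N/r\to\infty$ and $N\epsilon^2\to\infty$. If $N=\infty$, simulate sufficiently many snapshots.

Regress the leaves on the roots by least squares. Write the coefficient matrix as $\epsilon\hat U$. Let $\hat W$ be the off-diagonal part of the unbiased residual covariance, divided by $\epsilon^2$. The residual sum of squares is Wishart with $N-r$ degrees of freedom, so $\mathbb E(\hat W_{ij}-W_{ij})^2\le C/(N\epsilon^4)$.

**Lemma 8 (Using estimated couplings).** *Put $\zeta=\hat U-U$. Then $\zeta_{11}\to0$ in probability. For any $b\in[1,2]^r$ determined by $a$,*

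$$
|S(b;\hat U)-S(b;U)|^2=O_P\big(p/(N\epsilon^4)\big).\tag{21}
$$

*There is also a law $P_0$ under which $(a,d,U)$ has its prior, $\zeta$ is independent of it, and every event $\mathcal B$ in these variables satisfies*

$$
\mathbb P(\mathcal B)\le\frac{Cp}{\log(1/P_0(\mathcal B))}.\tag{22}
$$

*Proof.* Let $\mathbf R$ be the $r\times N$ matrix of root observations, and put $M=(\mathbf R\mathbf R^\top)^{-1}$. The matrix $\mathbf R$ is standard Gaussian and independent of the parameters. Its least singular value is at least $\sqrt N-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001). Hence $\|M\|_{\rm op}\le4/N$ with probability tending to one.

Given $\mathbf R$ and the parameters, $\zeta$ is centered Gaussian with $\operatorname{Cov}(\zeta_{ik},\zeta_{jl})=\epsilon^{-2}\Delta_{ij}M_{kl}$. This proves the first claim.

The $(i,j)$ entry of the difference in (21) is $\sum_kb_k(u_{ik}\zeta_{jk}+\zeta_{ik}u_{jk}+\zeta_{ik}\zeta_{jk})$. Suppose $\|M\|_{\rm op}\le4/N$. Each row of $U$ has norm at most $1/(2\epsilon)$, so the linear terms have conditional variance at most $C/(N\epsilon^4)$. The quadratic term has conditional second moment at most $C(r+r^2\Delta_{ij}^2)/(N^2\epsilon^4)$. Since $\mathbb E\Delta_{ij}^2\le Cr\epsilon^4\le C/r$ and $N\ge r$, this proves (21).

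Define $P_0$ by replacing $\Delta$ with $I$ in the conditional covariance of $\zeta$. Then

$$
D_{\rm KL}(\mathbb P\|P_0)=r\,\mathbb ED_{\rm KL}\big(\mathcal N(0,\Delta)\|\mathcal N(0,I)\big)\le Cr^2\epsilon^4p\le Cp.
$$

Data processing gives $\mathbb P(\mathcal B)\log(1/P_0(\mathcal B))\le D_{\rm KL}(\mathbb P\|P_0)+\log2$, which proves (22). ∎

**Lemma 9 (Leaf rates when leaves are numerous).** *If also $m\to\infty$, there are estimators $\check d_i\in[3,4]$ with $\check d_i-d_i\to0$ in probability, uniformly in $i$.*

*Proof.* First remove the conditioning on $U$. Given $a$, $d_i$ and row $i$ of $U$, the variables $W_{ij}/\sqrt r$ for $j\ne i$ are independent and identically distributed. Put $v=r^{-1}\sum_ka_k^2u_{ik}^2$, which tends to $7/3$ in probability. These variables have second moment $4v/((d_i+3)(d_i+4))$ and fourth moment at most $Cv^2$. Chebyshev's inequality gives

$$
\frac1{(m-1)r}\sum_{j\ne i}W_{ij}^2-\frac{28}{3(d_i+3)(d_i+4)}\longrightarrow0
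$$

in probability. Conditioning preserves this convergence. So does replacing $W$ by $\hat W$, whose entries have mean squared error $o(r)$. Invert the displayed function of $d_i$ after projecting onto its range. ∎

For either upper bound, it now suffices to estimate $a_1$ and $d_1$ consistently. Substituting those estimates and $\hat u_{11}$ into (3) estimates $g/\epsilon$ consistently. Since $g/\epsilon$ has bounded fourth moment, truncation at a slowly growing level then gives vanishing risk.

### D.2 Proof of Theorem 2(a)

Choose a finite $\gamma\le\mathsf{snr}$ with $\gamma/\gamma_*\to\infty$, and put $\sigma^2=r/\gamma$. Let $\bar a,\bar d$ be the rounded rates. Their separate ranges split the supplied list into root rates and leaf rates. A *candidate* $(a',d')$ is a rearrangement of each part. Choose $(\hat a,\hat d)$ to minimize $|\hat W-W(a',d';\hat U)|$ over candidates, breaking ties uniformly.

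Rounding gives $\mathbb E|W(\bar a,\bar d;U)-W|^2\le C\tau^2rp\le Cp\sigma^2$. By (21), both $W(a,d;\hat U)$ and $W(\bar a,\bar d;\hat U)$ lie within $O_P(\sigma\sqrt p)$ of $\hat W$. By minimality, so does $W(\hat a,\hat d;\hat U)$.

**Root rates.** For fixed $\lambda$, call a candidate *close* if

$$
|W(a',d';\hat U)-W(a,d;\hat U)|^2\le2\lambda p\sigma^2.
$$

For large $\lambda$, the selected candidate is close with probability arbitrarily near one.

Consider a candidate with root permutation $\pi$ and a fixed leaf permutation. Under $P_0$, condition on $d$ and $\zeta$. Markov's inequality, (14) and Lemma 5(ii), with $\chi$ the rounding map, show that it is close with probability at most $2e^{\lambda p}\mathbb E\Psi_{\ell(\pi)}$.

There are $m!\le2^p$ leaf permutations. Put $j=\lceil p/\sqrt{\log r}\rceil$. By Lemma 6,

$$
P_0\big(\text{some candidate with }\ell(\pi)\ge j\text{ is close}\big)
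\le2^{p+1}e^{\lambda p}\Big[\Big(\frac{C\gamma_*}{\gamma}\Big)^{p/2}+e^{p-\delta p\sqrt{\log r}/10}\Big].
$$

The logarithm of this bound, divided by $p$, tends to $-\infty$. By (22), the event has vanishing probability under the true law.

A permutation moves at most $2\ell(\pi)$ indices. With probability tending to one, $\hat a$ therefore differs from $\bar a$ in fewer than $2p/\sqrt{\log r}=o(r)$ coordinates. Symmetry among the roots gives $\mathbb P(\hat a_1\ne\bar a_1)\to0$. Since $\tau\to0$, the estimate $\hat a_1$ is consistent.

**The target rate.** By passing to subsequences, assume that $m\to\infty$ or that $m$ is constant. Lemma 9 handles the first case.

In the second case, $\hat a=\bar a$ with probability tending to one. Thus, for each leaf pair,

$$
|S_{ij}(\bar a;\hat U)|\,\Big|\frac1{\hat d_i+\hat d_j}-\frac1{\bar d_i+\bar d_j}\Big|=O_P(\sigma)=o_P(\sqrt r).
$$

Before conditioning, $S_{ij}(\bar a;U)$ is Gaussian given $a$ and row $i$ of $U$, with variance at least $\sum_ku_{ik}^2$. Together with (21), this gives $\sqrt r/|S_{ij}(\bar a;\hat U)|=O_P(1)$. Every sum $d_i+d_j$ is therefore estimated consistently, and the three sums on leaves $1,2,3$ determine $d_1$. ∎

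### D.3 Proof of Theorem 3

**Upper bound.** Here $m\to\infty$, so Lemma 9 estimates the leaf rates. Put $\hat S_{ij}=(\check d_i+\check d_j)\hat W_{ij}/2$. Cauchy–Schwarz and $\mathbb EW_{ij}^4\le Cr^2$ give $\mathbb E|\hat S-S(a;U)|^2=o(rp)$.

Let $t\to0$, with $1/t$ an integer, so slowly that this error and $p/(N\epsilon^4)$ are both at most $t^2rp$. Choose $\hat a$ to minimize $|\hat S-S(a';\hat U)|$ over the $t^{-r}$ points of $(t\mathbb Z\cap[1,2))^r$, breaking ties uniformly.

Let $b$ be $a$ rounded down to this grid. Then $\mathbb E|S(a-b;U)|^2\le2t^2rp$. Comparing $\hat a$ with $b$ and using (21) gives $|S(\hat a-a;\hat U)|^2=O_P(t^2rp)$. With $\sigma^2=t^{2-\delta}r$, we therefore have $|W(\hat a-a,d;\hat U)|^2\le p\sigma^2$ with probability tending to one.

Fix $\eta>0$, condition on $(a,d,\zeta)$, and consider a grid point for which $h=a'-a$ satisfies $\|h\|^2\ge\eta r$. Since $|h_k|\le1$, concavity of the logarithm gives $F(h_kT)\ge F(T)^{h_k^2}$. Apply (14), and then (15) with $\kappa=\eta r/4\ge m$:

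$$
P_0\big(|W(h,d;\hat U)|^2\le p\sigma^2\ \big|\ a,d,\zeta\big)\le(Ct^{2-\delta}/\eta)^{p/2}.
$$

There are at most $t^{-(1-\delta)p}$ grid points, so the union has probability at most $(Ct^\delta/\eta)^{p/2}$. By (22), $\|\hat a-a\|^2/r\to0$ in probability. Symmetry among the roots makes $\hat a_1$ consistent.

**Lower bound.** Reveal $U$, $d$, the exact list and $a_3,\dots,a_r$. Two equally likely assignments remain. By (9), their divergence is at most

$$
CN\epsilon^4\sum_{i<j}(u_{i1}u_{j1}-u_{i2}u_{j2})^2,
$$

whose mean is $O(N\epsilon^4p)=O(1)$. With probability at least $1/8$, this divergence is bounded by a constant, $|a_1-a_2|\ge1/2$, and $|u_{11}|\ge1/32$. On that event, (11) separates the two responses by at least $c\epsilon$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-D_{\rm KL}}$ bounds the error of every test between them away from zero. Applying it to the test that selects the response nearer to $\hat g$ gives $\liminf\mathsf R(N,\tau)>0$. ∎
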